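\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pp}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pos}{\mathrm{Pos}}

\title{A Short Proof of the Reward Translation\\
for Omega-Regular Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\omega$-regular reward machine asks a reinforcement learning agent to
satisfy a B\"uchi objective with maximal probability and, subject to that, to
maximise a discounted reward. Hahn et al.\ translated this lexicographic
objective into a single total-reward objective, in which the B\"uchi objective
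has a weight $f$. This paper gives a short proof that the translation is
correct. The proof replaces comparisons between strategies by one inequality
per state-action pair, which bounds the error of the whole translation by the
error of its B\"uchi part. The only result on Markov decision processes that it
cites is that reachability objectives have positional optimal strategies. It
also yields the least weight $f$ for which the translation is correct to every
precision.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning (RL)~\cite{Sutton18} optimises a scalar reward, so a
task with both a logical and a quantitative part has to be expressed by a
single signal before it can be learned. The \emph{$\omega$-regular reward
machines} of Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak~\cite{Hahn23}
describe such tasks. The agent must achieve the optimal probability $B$ of
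satisfying a B\"uchi objective, and should approach the best discounted reward
$V$ that is compatible with doing so.

The main theorem of~\cite{Hahn23} (the second theorem of its Section~3.2)
reduces this problem to the maximisation of a total reward. It states that, for
suitable parameters, the optimal total reward lies between $V+fB$ and
$V+fB+\varepsilon$. This paper gives a simpler proof of that theorem.

\subsection{Reward Translation in RL}

The translation uses two copies of a Markov decision process (MDP). The agent
collects the original rewards in copy~$0$, which it leaves at a geometrically
distributed time. In copy~$1$, each accepting transition ends the episode with
probability $1-\zeta$, and the agent is then paid~$f$.

The proof in~\cite{Hahn23} reasons about whole strategies. It restricts the
total-reward problem to positional strategies, separates those that retain the
optimal B\"uchi probability at every switching time from those that do not, and
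chooses $f$ from the gap between the two classes. It concludes with two
pairwise comparisons of strategies. Both comparisons call on the limit
reachability theorem of~\cite{Hahn19}, which is in turn proved by analysing
bottom strongly connected components and the expected number of accepting
transitions taken before one is entered.

We look only at the first action. Playing an action $a$ in a state $q$, and
continuing as well as possible, gives a B\"uchi probability $B(q,a)$ and a
discounted value $V(q,a)$. This pair cannot be lexicographically better than
the optimum. There are finitely many such pairs, so for large $f$
\[
  V(q,a)+fB(q,a)\;\le\;V(q)+fB(q).
\]
Let $e_0$ and $e_1$ be the largest errors of the translation in the two copies.
Substituting this inequality into the Bellman equation gives
$e_0\le\lambda e_0+(1-\lambda)e_1$, where $\lambda<1$ is the discount factor.
Hence $e_0\le e_1$, and $e_1$ vanishes as $\zeta\uparrow1$ by bounded
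convergence.

\begin{example}[Work, Report, or Gamble]
\label{ex:gamble}
We add a risky action to an example from~\cite{Hahn23}. Let $\lambda=1/2$, and
let a state $q$ have three actions. \emph{Work} is a self-loop with reward $1$.
\emph{Report} is a self-loop with reward $0$, and is the only accepting
transition. \emph{Gamble} pays $2$ and returns to $q$ with probability $0.9$;
otherwise it leads to a sink without rewards. Working for a long time and then
reporting forever shows that $B(q)=1$ and $V(q)=2$, although no
B\"uchi-optimal strategy earns exactly $2$. The pairs $(B(q,a),V(q,a))$ of the
three actions are $(1,2)$, $(1,1)$, and $(0.9,2.9)$. The only constraint on $f$
is therefore $2.9+0.9f\le 2+f$, that is, $f\ge9$.
\end{example}

\subsection{Contributions}

Theorem~\ref{thm:main} proves the main theorem of~\cite{Hahn23} for all
states, all real rewards, and all discount factors in $[0,1)$. The proof takes
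two short lemmas and includes the limit reachability statement that it needs.
It uses no decomposition into components, no gap between strategies, and no
existence theorem for optimal total-reward strategies.

The proof gives a threshold $f^*$ that does not depend on $\varepsilon$ and is
the least with this property. We also recover the transfer of strategies
from~\cite{Hahn23} (Corollary~\ref{cor:transfer}). The translation itself is
unchanged, and we do not revisit the convergence of learning algorithms on it.

\subsection{Related Work}

We know of no proof of the theorem other than that of~\cite{Hahn23}, but the
ingredients of ours have precedents. Lemma~\ref{lem:limit} is due
to~\cite{Hahn19}. The formula $1-\zeta^N$ in its proof appears
in~\cite{Hahn19} and, up to scaling, in~\cite{Hahn20} and in the work of
Voloshin et al.~\cite{Voloshin23}. Our proof of that lemma is the argument
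of~\cite[Lemma~4.1]{Voloshin23}, with bounded convergence in place of a
quantitative estimate.

Lemma~\ref{lem:step} combines two familiar ideas. One is the principle of
optimality behind the pruning of actions in lexicographic
problems~\cite{Bozkurt21,Savas21,Busatto23}, which~\cite{Hahn23} also uses when
the MDP is known. The other is that a lexicographic optimum over a finite set
maximises a suitable weighted sum (see, e.g.,~\cite{Emelichev95}). The closing
contraction estimate is standard in discounted dynamic
programming~\cite[Chapter~6]{Puterman94}. Shah et al.~\cite{Shah25} obtain a
sufficient weight for a related objective by assuming a gap between policies.
The simplification here comes from applying the weighted-sum argument to
state-action pairs.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Markov Decision Processes}

An MDP has a finite set $Q$ of states, a finite nonempty set $A(q)$ of actions
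for each state $q$, and a probability distribution $T(q,a,\cdot)$ on $Q$ for
each $a\in A(q)$. A \emph{strategy} maps each finite history to a distribution
over the actions of its last state. It is \emph{positional} if it always picks
one fixed action in each state. A strategy $\sigma$ and an initial state $q$
determine a random run $X_0,Y_0,X_1,Y_1,\ldots$ of states and actions, with
$X_0=q$. We write $\Pr^\sigma_q$ and $\E^\sigma_q$ for the corresponding
probability and expectation. We use one textbook result.

\begin{fact}[{\cite[Lemma~10.102]{Baier08}}]
\label{fact:reach}
In a finite MDP with a target state $t$, some positional strategy maximises,
among all strategies and from every state, the probability of reaching $t$.
\end{fact}

\subsection{Omega-Regular Reward Machines}

An $\omega$-regular reward machine is a nondeterministic B\"uchi automaton
whose transitions carry rewards. In its product with a finite labelled MDP, the
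agent chooses the transition of the automaton along with its action. We need
only the outcome of this construction.

\begin{definition}[Product MDP]
A \emph{product MDP} $\Pp=(Q,A,T,\rho,F)$ is an MDP together with a real reward
$\rho(q,a,q')$ for each transition $(q,a,q')$ and a set $F$ of \emph{accepting}
transitions.
\end{definition}

Fix a product MDP $\Pp$ and a discount factor $\lambda\in[0,1)$. Let $\Pos$ be
the finite set of positional strategies of $\Pp$, and let
$N\in\{0,1,\ldots,\infty\}$ be the number of steps at which a run takes an
accepting transition.
\begin{itemize}
\item The \emph{B\"uchi satisfaction probability} of $\sigma$ is
  $B_\sigma(q)=\Pr^\sigma_q(N=\infty)$, and $B(q)=\sup_\sigma B_\sigma(q)$.
  The strategy $\sigma$ is \emph{B\"uchi-optimal from $q$} if
  $B_\sigma(q)=B(q)$.
\item The \emph{discounted value} of $\sigma$ is
  $V_\sigma(q)=\E^\sigma_q\big[\sum_{i\ge0}\lambda^i\rho(X_i,Y_i,X_{i+1})\big]$.
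\item The \emph{optimal B\"uchi-discounted value} is
  $V(q)=\sup\{V_\sigma(q) : B_\sigma(q)=B(q)\}$.
\end{itemize}
The last set is bounded, and Lemma~\ref{lem:limit} shows that it is nonempty,
so $V(q)$ is finite.

\section{Correctness of the Reward Translation}
\label{sec:main}

\begin{definition}[Reward Translation~\cite{Hahn23}]
\label{def:translation}
For parameters $f\ge1$ and $\zeta\in(0,1)$, the MDP $\Pp_\lambda$ has the
states $Q\times\{0,1\}$ and an absorbing state $t$ without rewards. When
$a\in A(q)$ is played in $(q,0)$ or $(q,1)$, a state $q'$ is drawn from
$T(q,a,\cdot)$, and the process continues as follows.
\begin{itemize}
\item From $(q,0)$, it pays $\rho(q,a,q')$. It moves to $(q',0)$ with
  probability $\lambda$ and to $(q',1)$ with probability
  $1-\lambda$.\footnote{We follow Figure~2 of the arXiv version
  of~\cite{Hahn23} and its caption. The displayed definition there exchanges
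  $\lambda$ and $1-\lambda$. This is a misprint, since it would discount the
  rewards by $1-\lambda$.}
\item From $(q,1)$, if $(q,a,q')\in F$, then with probability $1-\zeta$ it pays
  $f$ and moves to $t$. In all other cases it pays nothing and moves to
  $(q',1)$.
\end{itemize}
\end{definition}

Let $W_\pi(x)$ be the expected total reward of a strategy $\pi$ of
$\Pp_\lambda$ from a state $x$, and let $W(x)=\sup_\pi W_\pi(x)$. These values
are well defined and finite, because the expected time in copy~$0$ is at most
$1/(1-\lambda)$ and $f$ is paid at most once. After its first step, a strategy
can expect at most the value $W$ of the state it has reached, and can come
arbitrarily close to it. This gives the Bellman equation
\begin{equation}
\label{eq:bellman}
\begin{aligned}
  W(q,0)&=\max_{a\in A(q)}W((q,0),a),\qquad\text{where}\\
  W((q,0),a)&=\sum_{q'}T(q,a,q')
     \big(\rho(q,a,q')+\lambda W(q',0)+(1-\lambda)W(q',1)\big).
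\end{aligned}
\end{equation}

Every strategy $\sigma$ of $\Pp$ can be played in $\Pp_\lambda$ by hiding the
copy from it, and we call the result $\sigma$ as well. Its run in $\Pp_\lambda$
can be sampled in two stages: first draw an infinite run of $\Pp$ under
$\sigma$, and then toss independent coins to decide when copy~$0$ is left and
which accepting transition, if any, leads to $t$.

\subsection{Optimal Values}

We begin with copy~$1$.

\begin{lemma}[Limit Reachability]
\label{lem:limit}
Let $q\in Q$ and $f\ge1$. Then $W(q,1)\ge fB(q)$ for every $\zeta$, and
$W(q,1)\to fB(q)$ as $\zeta\uparrow1$. Moreover, some strategy is
B\"uchi-optimal from $q$.
\end{lemma}

\begin{proof}
In copy~$1$, a run with $N$ accepting steps avoids $t$ with probability
$\zeta^N$, where $\zeta^\infty=0$. The quantity $1-\zeta^N$ equals $1$ if
$N=\infty$, and otherwise decreases to $0$ as $\zeta\uparrow1$. By bounded
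convergence, every strategy $\sigma$ of $\Pp$ satisfies
\begin{equation}
\label{eq:limit}
  W_\sigma(q,1)=f\,\E^\sigma_q\big[1-\zeta^N\big]\;\downarrow\;fB_\sigma(q)
  \qquad\text{as }\zeta\uparrow1 .
\end{equation}
Taking the supremum over $\sigma$ in $W_\sigma(q,1)\ge fB_\sigma(q)$ gives
$W(q,1)\ge fB(q)$. The expected reward from $(q,1)$ is $f$ times the
probability of reaching $t$, so Fact~\ref{fact:reach} applies. As $\Pos$ is
finite,
\[
  fB(q)\;\le\;W(q,1)=\max_{\sigma\in\Pos}W_\sigma(q,1)
  \;\xrightarrow{\ \zeta\uparrow1\ }\;
  f\max_{\sigma\in\Pos}B_\sigma(q)\;\le\;fB(q).
\]
Thus the limit is $fB(q)$, and some $\sigma\in\Pos$ has $B_\sigma(q)=B(q)$.
\end{proof}

Next we choose the weight. For $q\in Q$ and $a\in A(q)$, put
\[
  B(q,a)=\sum_{q'}T(q,a,q')B(q'),\qquad
  V(q,a)=\sum_{q'}T(q,a,q')\big(\rho(q,a,q')+\lambda V(q')\big),
\]
and let
\[
  f^*=\max\left(\{1\}\cup
  \left\{\frac{V(q,a)-V(q)}{B(q)-B(q,a)}\;:\;
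  q\in Q,\ a\in A(q),\ B(q,a)<B(q)\right\}\right).
\]

\begin{lemma}[One-Step Inequality]
\label{lem:step}
For all $q\in Q$, $a\in A(q)$, and $f\ge f^*$, we have $B(q,a)\le B(q)$ and
\[
  V(q,a)+fB(q,a)\;\le\;V(q)+fB(q).
\]
\end{lemma}

\begin{proof}
Let $\delta>0$. Play $a$ in $q$, and continue from each successor $q'$ with a
strategy that is B\"uchi-optimal from $q'$ and has discounted value at least
$V(q')-\delta$. The resulting strategy has B\"uchi probability $B(q,a)$ and
discounted value at least $V(q,a)-\delta$. Hence $B(q,a)\le B(q)$. If equality
holds, then this strategy is B\"uchi-optimal from $q$, so
$V(q,a)-\delta\le V(q)$ for every $\delta>0$, and the claim follows. If
$B(q,a)<B(q)$, the claim holds by the definition of $f^*$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$ and every $f\ge f^*$, there is a $\zeta^*\in(0,1)$
such that, for all $\zeta\in(\zeta^*,1)$ and all $q\in Q$,
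\[
  V(q)+fB(q)\;\le\;W(q,0)\;\le\;V(q)+fB(q)+\varepsilon .
\]
\end{theorem}

\begin{proof}
For the lower bound, let $\sigma$ be B\"uchi-optimal from $q$, and play it from
$(q,0)$. Independently of the run of $\Pp$, step $i\ge0$ starts in copy~$0$
with probability $\lambda^i$. The expected reward from copy~$0$ is therefore
$V_\sigma(q)$. A run with $N=\infty$ almost surely leaves copy~$0$ and then
reaches $t$. Hence $W(q,0)\ge V_\sigma(q)+fB(q)$, and we take the supremum over
all such $\sigma$.

For the upper bound, consider the largest errors in the two copies,
\[
  e_0=\max_{q}\big(W(q,0)-V(q)-fB(q)\big),\qquad
  e_1=\max_{q}\big(W(q,1)-fB(q)\big).
\]
Substituting $W(q',0)\le V(q')+fB(q')+e_0$ and $W(q',1)\le fB(q')+e_1$
into~\eqref{eq:bellman} gives
\begin{equation}
\label{eq:action}
  W((q,0),a)\;\le\;V(q,a)+fB(q,a)+\lambda e_0+(1-\lambda)e_1 .
\end{equation}
By Lemma~\ref{lem:step}, the first two terms on the right add up to at most
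$V(q)+fB(q)$. Subtracting this amount and maximising over $a$ and $q$ yields
$e_0\le\lambda e_0+(1-\lambda)e_1$, so $e_0\le e_1$. By Lemma~\ref{lem:limit}
and the finiteness of $Q$, we have $e_1\le\varepsilon$ for all $\zeta$ close
enough to $1$.
\end{proof}

This completes the proof of the main theorem of~\cite{Hahn23}. The rest of the
section draws two consequences from it.

\medskip\noindent\textbf{The Least Weight.}
The lower bounds on $W(q,0)$ and $W(q,1)$ were proved without using $f\ge f^*$.
Substituting them into~\eqref{eq:bellman} gives $W(q,0)\ge V(q,a)+fB(q,a)$ for
all $q$, $a$, $f$, and $\zeta$. If $1\le f<f^*$, then for some pair $(q,a)$ the
right-hand side exceeds $V(q)+fB(q)$ by a positive amount that does not depend
on $\zeta$. The conclusion of Theorem~\ref{thm:main} then fails for small
$\varepsilon$. So $f^*$ is the least weight that serves every precision. In
Example~\ref{ex:gamble}, it is $9$.

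\subsection{Near-Optimal Strategies}

A learner returns a strategy for $\Pp_\lambda$. Following~\cite{Hahn23}, we use
it in $\Pp$ by making its copy-$0$ choices for a fixed number of steps and its
copy-$1$ choices afterwards. Let $d=(\max\rho-\min\rho)/(1-\lambda)$, which
bounds the difference between any two discounted values.

\begin{corollary}
\label{cor:transfer}
For every $f>f^*$ there are $\eta>0$ and $\zeta^*\in(0,1)$ such that the
following holds for all $\zeta\in(\zeta^*,1)$. Let $\pi$ be a positional
strategy of $\Pp_\lambda$ with $W_\pi\ge W-\eta$ in all states, and let
$\sigma,\tau\in\Pos$ be its restrictions to copies $0$ and $1$. Then $\tau$ is
B\"uchi-optimal from every state. For every $k\ge1$, the strategy $\mu_k$ of
$\Pp$ that follows $\sigma$ for $k$ steps and $\tau$ afterwards satisfies
\[
  B_{\mu_k}(q)=B(q)\qquad\text{and}\qquad
  V_{\mu_k}(q)\ge V(q)-\lambda^k d\qquad\text{for all }q\in Q .
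\]
\end{corollary}

\begin{proof}
Let $s(q,a)=V(q)+fB(q)-V(q,a)-fB(q,a)$. The finitely many numbers $s(q,a)$ and
$f(B(q)-B_\nu(q))$, for $\nu\in\Pos$, are nonnegative and independent of
$\zeta$. Choose $\eta>0$ such that all the positive ones exceed $2\eta$.
By~\eqref{eq:limit}, choose $\zeta^*$ such that
$W_\nu(q,1)\le fB_\nu(q)+\eta$ for all $\nu\in\Pos$, all $q$, and all
$\zeta\in(\zeta^*,1)$. For these $\zeta$, Fact~\ref{fact:reach} gives
$e_1\le\eta$, and hence $e_0\le\eta$.

For any $q$ and $a=\sigma(q)$, the lower bounds on $W$
and~\eqref{eq:action} give
\begin{align*}
  fB(q)-\eta&\le W_\pi(q,1)=W_\tau(q,1)\le fB_\tau(q)+\eta,\\
  V(q)+fB(q)-\eta&\le W_\pi(q,0)\le W((q,0),a)\le V(q,a)+fB(q,a)+\eta .
\end{align*}
By the choice of $\eta$, we get $B_\tau(q)=B(q)$ and $s(q,a)=0$.
Lemma~\ref{lem:step} with the weight $f^*$ shows that
$s(q,a)\ge(f-f^*)(B(q)-B(q,a))\ge0$. Hence $B(q,a)=B(q)$, and then
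$V(q,a)=V(q)$. Iterating these two equalities $k$ times gives
\[
  B(q)=\E^\sigma_q[B(X_k)],\qquad
  V(q)=\E^\sigma_q\Big[\sum_{i<k}\lambda^i\rho(X_i,Y_i,X_{i+1})
       +\lambda^kV(X_k)\Big].
\]
Therefore $B_{\mu_k}(q)=\E^\sigma_q[B_\tau(X_k)]=B(q)$ and
$V(q)-V_{\mu_k}(q)=\lambda^k\,\E^\sigma_q[V(X_k)-V_\tau(X_k)]\le\lambda^kd$.
\end{proof}

None of $f$, $\zeta$, and $\eta$ depends on $k$. One learned strategy thus
provides $\varepsilon$-optimal strategies for $\Pp$ for every $\varepsilon>0$,
as observed in~\cite{Hahn23}.

\section{Conclusion}
\label{sec:conclusion}

The correctness of the reward translation for $\omega$-regular reward machines
can be checked one action at a time. Once $f$ is so large that no single action
gains more discounted reward than it loses in weighted B\"uchi probability, the
error in copy~$0$ is at most the error in copy~$1$. This holds for every
$\zeta$. We needed only that the latter error tends to $0$, and so obtained no
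explicit $\zeta^*$, but the quantitative bounds on it
in~\cite{Hahn19,Voloshin23} carry over to the whole translation without loss.

\end{document}
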